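# Stabilization of LPV systems with piecewise differentiable parameters under vanishing dwell-time: limit conditions and critical parameter rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Clock- and parameter-dependent linear matrix inequalities (LMIs) can yield stabilizing controllers for Linear Parameter-Varying (LPV) systems that are not quadratically stabilizable, even when the minimum dwell-time $T$ between parameter jumps is very small. We ask how large the rate $\nu$ of the parameters between jumps may be as $T\to0$. We consider plants whose state does not jump, under a rank assumption that requires at least as many parameters as inputs.

On each scale $\nu=\kappa T^{k-1/2}$ covered by the assumption, we obtain a clock-free limit LMI containing a Chebyshev constant. Its strict feasibility, with a Lipschitz solution if $k=1$, is sufficient for the original conditions to hold for small $T$. Its non-strict feasibility is necessary. A square-root law follows for single-input plants whose input vector is analytic on a box and spans at least three dimensions: either the non-strict quadratic stabilizability condition holds, or the conditions force $\nu=O(\sqrt T)$.

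For every $k$, we then give a nonempty open class of plants on which the conditions tolerate rates of exact order $T^{k-1/2}$, while the best causal controllers tolerate rates of exact order $T^{k-1}$. For an explicit third-order plant, the certified rate is asymptotic to $2\sqrt T$, although nonlinear controllers withstand a fixed rate under every dwell-time.

## 1 Introduction

Clock-dependent Lyapunov functions turn stabilization under a minimum dwell-time into a convex problem. They were developed for switched systems [1, 2] and then applied to LPV systems with piecewise constant parameters [3, 4]. Briat and Khammash [5] and Briat [6] allowed the parameters to drift at a bounded rate between jumps. It is shown in [6] that the resulting stability conditions reduce to quadratic stability when the dwell-time equals zero.

For synthesis, a small dwell-time is very different from a zero one. A switched system with controllable modes can be stabilized under any positive dwell-time by high-gain feedback [7]. The motivating example of [3, 6] is likewise stabilized under a short dwell-time without being quadratically stabilizable. This raises a question specific to parameters that both jump and drift: *what do the synthesis conditions of [6] converge to as the dwell-time vanishes, and how much drift can they tolerate?*

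To our knowledge, this question has not been studied. The conditions of [3–6], like the recent converse theorems for impulsive systems in [8], concern a fixed dwell-time. The result of [7] has no drift. The infeasibility certificates of [9] and the characterizations of stabilizability in [10, 11] concern arbitrary variations. Nonlinear feedback is known to outperform linear feedback for some uncertain time-varying systems [12], but we know of no result that measures the conservatism of the conditions of [6] in terms of the dwell-time and the rate.

Our first objective is to identify the limit. Under Assumption 1, a limit problem appears on the scale $\nu=\kappa T^{k-1/2}$. We compute it, and we show that its strict and non-strict versions bound the admissible $\kappa$ from below and from above. The exponent has a simple interpretation. After a jump, the controller moves the state quickly along $A^kB$, and the drift deflects this motion by an amount of order $\nu T^{1-k}$. A quadratic certificate pays for the square of the deflection, while the flow provides a margin of order $T$.

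Our second objective is to decide whether this limitation belongs to the plant or to the method. On an open class of plants, we determine the optimal order of the rate over all causal controllers. It exceeds the certified one by exactly a factor of order $T^{-1/2}$.

The proofs use several classical ideas: fast steering along the controllability chain [13, 14], adjoint solutions that annihilate the input, convex sets of stabilizable states [10, 11], and maxima of quadratic forms [15].

**Outline.** Section 2 contains the definitions and three lemmas. Section 3 derives the limit conditions and relates them to quadratic stabilizability. Section 4 treats general causal controllers and gives the examples.

**Notations.** We write $\mathrm{Sym}[A]=A+A^\top$, $|\cdot|$ for the Euclidean norm, and $e_i$ for the standard basis. A matrix relation holds *on* a subspace if it holds for the quadratic forms restricted to that subspace. Asymptotic notation refers to $T\to0$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

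## 2 Preliminaries

We consider the system
$$\dot x=A(\rho)x+B(\rho)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \rho\in\mathcal P, \tag{1}$$
where $A$ and $B$ are smooth and $x$ is continuous. The set $\mathcal P$ is a compact box in $\mathbb R^N$ with nonempty interior, and $f_1,\dots,f_N$ are its coordinate vector fields. We also allow $\mathcal P$ to be a compact submanifold without boundary of a Euclidean space, equipped with smooth tangent fields $f_1,\dots,f_N$. The derivative along $\sum_i\mu_if_i$ is denoted by $\partial_\mu$, and $\mathcal D=[-1,1]^N$.

The family $\mathscr P(T,\nu)$ consists of the left-continuous trajectories that jump arbitrarily at instants $0=t_0<t_1<\cdots$ with $t_{l+1}-t_l\ge T$, and satisfy
$$\dot\rho=\nu\sum_i\mu_i(t)f_i(\rho),\qquad \mu(t)\in\mathcal D,$$
in between. A *causal controller* produces a locally integrable input whose restriction to $[0,t]$ depends only on $x(0)$ and on the parameters and jump instants up to time $t$. It is *stabilizing* if $|x(t)|\le Ce^{-\alpha t}|x(0)|$ on the whole family, for some $C,\alpha>0$.

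Define
$$B_i=A^iB,\qquad R_i=[B_0\ \cdots\ B_i],\qquad \mathcal N_i(\rho)=\ker R_i(\rho)^\top .$$
We say that $\mathbf C(T,\nu)$ is feasible if there is a $C^1$ function $X\succ0$ on $[0,T]\times\mathcal P$ such that
$$\mathcal L_\mu X:=-\partial_\tau X-\nu\partial_\mu X+\mathrm{Sym}[AX]\prec0\quad\text{on }\mathcal N_0, \tag{2}$$
$$-\nu\partial_\mu X(T,\cdot)+\mathrm{Sym}[AX(T,\cdot)]\prec0\quad\text{on }\mathcal N_0, \tag{3}$$
$$X(T,\rho)\preceq X(0,\rho^+) \tag{4}$$
for all $\tau\in[0,T]$, $\rho,\rho^+\in\mathcal P$ and $\mu\in\mathcal D$. These are the timer-dependent minimum dwell-time synthesis conditions of [6] for (1), with the controller variable eliminated by Finsler's lemma. They make $u=-\sigma B^\top X(\min\{t-t_l,T\},\rho)^{-1}x$ stabilizing for large $\sigma$.

We study the *certified rate* and the *achievable rate*
$$\nu_q(T)=\sup\{\nu:\mathbf C(T,\nu)\text{ is feasible}\},$$
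$$\nu_c(T)=\sup\{\nu:\text{some causal controller is stabilizing on }\mathscr P(T,\nu)\},$$
with $\sup\emptyset=0$. Both defining properties persist when $\nu$ decreases, and $\nu_q\le\nu_c$.

An integer $k\ge1$ is fixed throughout. Let $M(\rho,p)$ be the linear map $\mu\mapsto\partial_\mu B(\rho)^\top p$ from $\mathbb R^N$ to $\mathbb R^m$. We call $p$ *regular* at $\rho$ if this map is onto.

**Assumption 1.**

- (a) $R_k(\rho)$ has full column rank for every $\rho$.
- (b) $\mathcal N_k(\rho)$ contains a regular vector for every $\rho$.
- (c) The subspaces $\mathcal N_k(\rho)$, $\rho\in\mathcal P$, together span $\mathbb R^n$.

The assumption requires $m\le N$ and $n>(k+1)m$, and it is preserved by $C^1$-small perturbations of the plant. For a single input, (b) says that some derivative $\partial_\mu B$ lies outside the range of $R_k$. A nonzero polynomial is nonzero on a dense set. Applied to the minors of $M$, this shows that (b) makes the regular vectors dense in $\mathcal N_i(\rho)$ for every $i\le k$.

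**Lemma 2.** *Suppose that Assumption 1(a) holds, and let $i\le k$ and $s_0>0$. There is $L>0$ such that, if $\|S\|\le s_0$ and $S\preceq0$ on $\mathcal N_i(\rho)$, then*
$$S\preceq\beta I+(L/\beta)R_i(\rho)R_i(\rho)^\top\qquad\text{for all }\beta\in(0,1].$$

*Proof.* Decompose $p=p'+p''$ orthogonally, with $p'\in\mathcal N_i(\rho)$. Then $|p''|\le C|R_i^\top p|$ uniformly in $\rho$, and $p^\top Sp\le2s_0|p'||p''|+s_0|p''|^2$. Young's inequality gives the result. ◇

Let $q$ be the Chebyshev polynomial of degree $k-1$, rescaled to $[0,1]$. It satisfies $|q|\le1$ there, and $q^{(k-1)}=c_k$, where
$$c_1=1,\qquad c_k=2^{2k-3}(k-1)!\quad(k\ge2).$$
Chebyshev's extremal theorem [16] states that $|g^{(k-1)}|\le c_k\max_{[0,1]}|g|$ for every polynomial $g$ of degree less than $k$.

**Lemma 3.** *For every $c>c_k$, there is a smooth function $\varphi$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$, with $\int_0^1|\varphi^{(k)}|<c$.*

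*Proof.* Consider the functional $g\mapsto(-1)^kg^{(k-1)}$ on polynomials of degree less than $k$. For the supremum norm on $[a,1-a]$, its norm is $c_k(1-2a)^{1-k}$, which is below $c$ for small $a>0$. By the Hahn–Banach and Riesz theorems, it is represented by a measure on $[a,1-a]$ with that total variation.

Convolve this measure with a smooth probability density of small support. Convolution preserves the leading coefficient of a polynomial, so we obtain $\chi\in C_c^\infty(0,1)$ representing the same functional, with $\int|\chi|<c$. Take
$$\varphi(s)=1+\int_0^s\frac{(s-t)^{k-1}}{(k-1)!}\chi(t)\,dt .$$
Then $\varphi^{(k)}=\chi$, and the integral equals $-1$ for $s$ near $1$. ◇

Given such a $\varphi$, we set $s=\tau/T$ and define the *steering matrices*
$$V_i(\tau,\rho)=\sum_{l=0}^iT^{-l}\varphi^{(l)}(s)B_{i-l}(\rho),\qquad 0\le i\le k .$$
They satisfy $V_i(0,\cdot)=B_i$ and $V_i(T,\cdot)=0$. A telescoping sum gives
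$$-\partial_\tau V_i-\nu\partial_\mu V_i+AV_i=r_i-T^{-i-1}\varphi^{(i+1)}B,\qquad r_i:=\varphi B_{i+1}-\nu\partial_\mu V_i. \tag{5}$$

Our impossibility results rest on the following notion. A *blind arc* is a pair $(\rho(\cdot),p(\cdot))$ on $[0,T]$, where $\rho$ has no jump and obeys the rate bound $\nu$, and
$$\dot p=-A(\rho)^\top p,\qquad B(\rho)^\top p\equiv0 .$$
Along a blind arc, $p^\top x$ is constant whatever the input.

**Lemma 4 (Blind arcs).** *Suppose that Assumption 1(a) holds. Let $\rho_0$ be an interior point of $\mathcal P$ and let $p_0$ be regular at $\rho_0$. Choose $n\times m$ matrices $E_i$ with $B_l(\rho_0)^\top E_i=\delta_{il}I$ for $0\le i,l\le k$.*

*(a) Let $p_0\in\mathcal N_k(\rho_0)$, $\nu=\kappa T^{k-1/2}$ with $\kappa>0$, $\mu\in\operatorname{int}\mathcal D$ and $\xi=M(\rho_0,p_0)\mu$. For all small $T$, there is a blind arc starting at $(\rho_0,\,p_0+\sqrt T\,W_T\xi)$, where*
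$$W_T=\kappa\sum_{i=1}^k(-1)^{i-1}T^{k-i}q^{(i-1)}(0)E_i\ \longrightarrow\ (-1)^{k-1}\kappa c_kE_k .$$

*(b) Let $p_0\in\mathcal N_{k-1}(\rho_0)$, and let $T\to0$ along a sequence with $\nu/T^{k-1}\to\infty$. Then eventually there is a blind arc starting at $(\rho_0,p_0)$.*

*Proof.* (a) Near $(\rho_0,p_0)$, the map $M$ has the smooth right inverse $M^+=M^\top(MM^\top)^{-1}$. Solve $\dot p=-A^\top p$ and $\dot\rho=\sum_iv_if_i$ from the stated initial point, with
$$v=\nu q(t/T)\mu+M^+\big(B_1^\top p-\nu q(t/T)M\mu\big).$$
Then $\frac{d}{dt}B^\top p=Mv-B_1^\top p=0$, so $B^\top p\equiv0$. It remains to check that $\|v\|_\infty\le\nu$ on $[0,T]$.

Initially $v=\nu q(0)\mu+o(\nu)$, so the bound holds strictly. As long as it holds, $(\rho,p)=(\rho_0,p_0)+o(1)$. The vectors $y_i=B_i^\top p$ then satisfy $\dot y_i=-y_{i+1}+O(\nu)$ and $y_{k+1}=O(1)$. Moreover, $y_i(0)=\nu(-T)^{1-i}q^{(i-1)}(0)\xi$ for $1\le i\le k$. Integrating $k$ times gives
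$$y_1(t)=\nu q(t/T)\xi+O(T^k+\nu T)=\nu q(t/T)\xi+o(\nu).$$
Hence $v=\nu q(t/T)\mu+o(\nu)$ uniformly. Since $\|\mu\|_\infty<1$, the bound is never reached, and the solution exists on all of $[0,T]$.

(b) Decreasing $\nu$ if necessary, we may assume that $\nu T\to0$. Use the same equations with $\mu=0$ and $p(0)=p_0$. The same argument gives $y_1=O(T^{k-1}+\nu T)=o(\nu)$, and therefore $v=o(\nu)$. ◇

## 3 The synthesis conditions under vanishing dwell-time

The limit problem is stated in Section 3.1. Sufficiency and necessity are proved in Sections 3.2 and 3.3, and Section 3.4 gives the connection with quadratic stabilizability.

### 3.1 The limit conditions

**Definition 5.** A *solution* of $\mathbf L_k(\kappa)$ is a pair of bounded functions on $\mathcal P$, namely an $n\times n$ matrix $Y\succeq0$ with $Y\not\equiv0$ and an $m\times m$ matrix $\Gamma\succeq0$, such that
$$\mathrm{Sym}[AY]+\varepsilon I\preceq0\quad\text{on }\mathcal N_0, \tag{6}$$
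$$Y(\rho)\preceq\big(Y+B_k\Gamma B_k^\top\big)(\rho^+)\quad\text{on }\mathcal N_{k-1}(\rho^+), \tag{7}$$
$$\mathrm{Sym}[AY]+c_k^2\kappa^2\,\partial_\mu B\,\Gamma\,\partial_\mu B^\top+\varepsilon I\preceq0\quad\text{on }\mathcal N_k \tag{8}$$
hold with $\varepsilon=0$ for all $\rho,\rho^+\in\mathcal P$ and $\mu\in\mathcal D$. The solution is *strict* if these inequalities and $Y\succeq\varepsilon I$ hold with some $\varepsilon>0$ and, when $k=1$, the function $Y$ is Lipschitz.

The conditions are linear in $(Y,\Gamma)$, and they contain neither a clock nor a derivative of an unknown. By convexity, (8) only needs to be checked at the vertices of $\mathcal D$. The matrix $\Gamma$ measures the fast displacement along $A^kB$ that is needed after a jump, and (8) charges for the effect of the drift on this displacement.

Replacing $A$ by $A+\alpha I$ changes neither the spaces $\mathcal N_i$, nor Assumption 1, nor (7).

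### 3.2 Sufficiency

**Theorem 6 (Sufficiency).** *Suppose that Assumption 1(a) holds and that $\mathbf L_k(\kappa)$ has a strict solution. Then $\mathbf C(T,\kappa T^{k-1/2})$ is feasible for all small $T$. The functions $X(T,\cdot)$ can be chosen uniformly bounded, uniformly positive definite and, if $k=1$, uniformly Lipschitz.*

*Proof.* Let $\nu=\kappa T^{k-1/2}$. All estimates below are uniform in $(\tau,\rho,\mu)$. Choose $c>c_k$ and $\eta>0$ such that (8) still holds with $(c_k,\Gamma,\varepsilon)$ replaced by $(c,\Gamma+\eta I,3\varepsilon/4)$.

*Step 1: smoothing.* Let $\delta=T^{5/4}$. Take a smooth partition of unity $(\theta_a)$ on $\mathcal P$, with $\theta_a$ supported within distance $\delta$ of a point $\rho_a$ and $\sum_a|\nabla\theta_a|=O(1/\delta)$. Set
$$\tilde Y=\sum_a\theta_aY(\rho_a),\qquad \Gamma_k=\eta I+\sum_a\theta_a\Gamma(\rho_a),\qquad S=\mathrm{Sym}[A\tilde Y].$$
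Then
$$\nu\partial_\mu\Gamma_k=o(1/T),\qquad \nu\partial_\mu\tilde Y=o(1). \tag{9}$$
The second estimate follows from $\nu/\delta\to0$ if $k\ge2$. If $k=1$, the Lipschitz property of $Y$ makes the derivatives of $\tilde Y$ uniformly bounded.

Apply Lemma 2 to (6), (8) and (7) at the points $\rho_a$. Use a small fixed $\beta$ for the first two inequalities and $\beta=\varepsilon T/8$ for the last one, where $\rho_a$ plays the role of $\rho^+$. Now evaluate the plant matrices at a point $\rho^+$ within distance $\delta$ of $\rho_a$. For terms with bounded coefficients, this costs $O(\delta)=o(T)$. For the term with a coefficient of order $1/T$, use
$$|R_{k-1}(\rho_a)^\top p|^2\le2|R_{k-1}(\rho^+)^\top p|^2+O(\delta^2)|p|^2,\qquad \delta^2/T=o(T).$$
Averaging over $a$, we obtain a constant $\sigma>0$ such that, for small $T$,
$$S\preceq-\tfrac\varepsilon2I\quad\text{on }\mathcal N_0, \tag{10}$$
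$$c^2\kappa^2\,\partial_\mu B\,\Gamma_k\,\partial_\mu B^\top\preceq G:=-S-\tfrac\varepsilon2I+\sigma R_kR_k^\top, \tag{11}$$
$$\tilde Y(\rho)\preceq\Big(\tilde Y+B_k(\Gamma_k-\eta I)B_k^\top+\tfrac{\varepsilon T}4I+\tfrac\sigma TR_{k-1}R_{k-1}^\top\Big)(\rho^+). \tag{12}$$
The last two inequalities hold on all of $\mathbb R^n$. In particular, $G\succeq0$.

*Step 2: the fast displacement.* Take $\varphi$ from Lemma 3. Choose a continuous $\psi>0$ on $[0,1]$ with $\psi\ge|\varphi^{(k)}|/c$ and $\bar\psi:=\int_0^1\psi<1$. The function $d(s)=(1-\int_0^s\psi)^{-1}$ satisfies $d(0)=1$ and $d'=\psi d^2$.

Put $\Gamma_i=(2\sigma/T)I$ for $i<k$, and $\Psi_i=d(s)V_i\Gamma_iV_i^\top$ for $i\le k$. By (5), we have on $\mathcal N_0$
$$\mathcal L_\mu\Psi_i=-\frac{\psi d^2}TV_i\Gamma_iV_i^\top-\nu d\,V_i(\partial_\mu\Gamma_i)V_i^\top+d\,\mathrm{Sym}[r_i\Gamma_iV_i^\top].$$
The second term vanishes for $i<k$. For $i=k$, it is absorbed by an $o(1)$ fraction of the first, by (9) and $\Gamma_k\succeq\eta I$. Completing the square yields
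$$\mathcal L_\mu\Psi_i\preceq(1+o(1))\frac T\psi\,r_i\Gamma_ir_i^\top\quad\text{on }\mathcal N_0 .$$
From the definition of $V_i$,
$$\sqrt T\,r_k=-\kappa\varphi^{(k)}\partial_\mu B+o(1),\qquad r_i=\varphi B_{i+1}+o(1)\quad(i<k).$$
Since $(\varphi^{(k)})^2/\psi\le c^2\psi\le c^2\psi/\bar\psi$, inequality (11) gives a constant $\sigma'>0$ with
$$\sum_{i=0}^k\mathcal L_\mu\Psi_i\preceq(\psi/\bar\psi)G+\sigma'R_kR_k^\top+o(1)I\quad\text{on }\mathcal N_0. \tag{13}$$

*Step 3: the certificate.* Define
$$H(s,\rho)=-\int_s^1\Big(S+\frac{\psi(s')}{\bar\psi}G+\sigma'R_kR_k^\top+\frac\varepsilon4I\Big)ds',\qquad X=\tilde Y+\sum_{i=0}^k\Psi_i+TH .$$
The function $X$ is $C^1$. Since $H$ is bounded, $X\succ0$ for small $T$.

By (9), $\mathcal L_\mu\tilde Y=S+o(1)$ and $\mathcal L_\mu(TH)=-\partial_sH+o(1)$. Together with (13), this gives $\mathcal L_\mu X\preceq(-\varepsilon/4+o(1))I$ on $\mathcal N_0$, which proves (2). Since $X(T,\cdot)=\tilde Y$, condition (3) follows from (9) and (10), and the uniformity statements hold.

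Finally, $H(0,\cdot)=\frac\varepsilon4I-(\sigma+\sigma')R_kR_k^\top$. The difference between $X(0,\rho^+)$ and the right-hand side of (12) is therefore
$$\eta B_kB_k^\top+\tfrac\sigma TR_{k-1}R_{k-1}^\top-T(\sigma+\sigma')R_kR_k^\top .$$
This is positive semidefinite for small $T$, which proves (4). ◇

### 3.3 Necessity

The converse assumes no bound on the gains, on the derivatives of the certificates, or on their size during the dwell-time interval.

**Theorem 7 (Necessity).** *Suppose that Assumption 1 holds and that $\mathbf C(T_j,\nu_j)$ is feasible along a sequence $T_j\to0$.*

*(a) If $\kappa>0$ and $\nu_j\ge\kappa T_j^{k-1/2}$ for all large $j$, then $\mathbf L_k(\kappa)$ has a solution.*

*(b) If $\nu_j/T_j^{k-1/2}\to\infty$, then there is a solution with $\Gamma=0$.*

*Proof.* Normalize the certificates $X_j$ so that $Y_j:=X_j(T_j,\cdot)$ satisfies $\max_\rho\|Y_j(\rho)\|=1$. Let $\mathcal P_0$ be a countable dense set of interior points, and pass to a subsequence along which $Y_j\to Y$ on $\mathcal P_0$. We write $T=T_j$ and use (2)–(4) with the smaller rate $\nu=\kappa T^{k-1/2}$.

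*Step 1: two opposite blind arcs.* Fix $\rho_0\in\mathcal P_0$, a regular $p\in\mathcal N_k(\rho_0)$ and $\mu\in\operatorname{int}\mathcal D$. Let $\xi=M(\rho_0,p)\mu$ and $w=W_T\xi$. Lemma 4(a), applied to $\pm\mu$, gives blind arcs $(\rho_\pm,p_\pm)$ with
$$p_\pm(0)=p\pm\sqrt T\,w,\qquad p_\pm(T)=p_\pm(0)-TA(\rho_0)^\top p+o(T).$$
The vectors $p$, $w$ and $A(\rho_0)^\top p$ all belong to $\mathcal N_0(\rho_0)$. Set
$$Y_\pm=Y_j(\rho_\pm(T)),\qquad D_\pm=X_j(0,\rho_0)-Y_\pm,\qquad D_j=X_j(0,\rho_0)-Y_j(\rho_0).$$
By (4), $D_\pm\succeq0$ and $D_j\succeq0$. We claim that
$$Y_\pm-Y_j(\rho_0)=O(T)\quad\text{as bilinear forms on }\mathcal N_0(\rho_0). \tag{14}$$

Indeed, (3) and the symmetry of $\mathcal D$ give $|\nu z^\top(\partial_{\mu'}Y_j)z|\le2\|A\|\,|z|^2$ for all $z\in\mathcal N_0$ and $\mu'\in\mathcal D$. Given a unit vector $z\in\mathcal N_0(\rho_0)$, let $z(t)$ be its orthogonal projection on $\mathcal N_0(\rho_\pm(t))$. Then $\dot z=O(\nu)$, so $z(t)^\top Y_j(\rho_\pm(t))z(t)$ has a bounded derivative, and $z(T)=z+O(\nu T)$. Polarization gives (14).

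By (2), the quantity $p_\pm(t)^\top X_j(t,\rho_\pm(t))p_\pm(t)$ is nondecreasing. Comparing its values at $0$ and $T$, and using $\|Y_\pm\|\le1$ and (14), we get
$$(p\pm\sqrt Tw)^\top D_\pm(p\pm\sqrt Tw)\le-T\,p^\top\mathrm{Sym}[AY](\rho_0)\,p+o(T).$$
Add the two inequalities. The cross term $2\sqrt T\,p^\top(D_+-D_-)w$ is $O(T^{3/2})$ by (14). Dividing by $2T$ and using (14) once more gives
$$\frac{p^\top(D_++D_-)p}{2T}+\xi^\top W_T^\top D_jW_T\,\xi\le-p^\top\mathrm{Sym}[AY](\rho_0)\,p+o(1). \tag{15}$$

*Step 2: the limit at $\rho_0$.* Both terms on the left of (15) are nonnegative. From the first one and (14), $p^\top D_jp\to0$. Since $D_j\succeq0$ and the regular vectors span $\mathcal N_k(\rho_0)$, it follows that
$$D_j^{1/2}p\to0\qquad\text{for all }p\in\mathcal N_k(\rho_0). \tag{16}$$

As $\mu$ varies, $\xi$ covers a neighborhood of zero, so the matrices $W_T^\top D_jW_T\succeq0$ are bounded. They do not depend on $(p,\mu)$. Define $c_k^2\kappa^2\Gamma(\rho_0)$ to be one of their cluster points. Then (15) and density give (8) at $\rho_0$. Condition (6) follows from (3) with $\mu=0$.

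Any $v\in\mathcal N_{k-1}(\rho_0)$ can be written as $v=p'+E_kb$, with $p'\in\mathcal N_k(\rho_0)$ and $b=B_k(\rho_0)^\top v$. The vectors
$$v_j=p'+(-1)^{k-1}W_Tb/(\kappa c_k)$$
tend to $v$. By (16), $v_j^\top D_jv_j\to b^\top\Gamma(\rho_0)b$ along the subsequence defining $\Gamma(\rho_0)$. Condition (4) reads $Y_j(\rho)\preceq Y_j(\rho_0)+D_j$. Evaluating it at $v_j$ gives (7) for $\rho\in\mathcal P_0$ and $\rho^+=\rho_0$.

*Step 3: conclusion.* By Assumption 1(b) and compactness, there is $C$ such that, at every $\rho$, each unit vector of $\mathbb R^m$ equals $M(\rho,p)\mu$ for some $\mu\in\mathcal D$ and some $p\in\mathcal N_k(\rho)$ with $|p|\le C$. Hence (8) gives $\|\Gamma\|\le C'/\kappa^2$ on $\mathcal P_0$, where $C'$ depends only on the plant and on $k$.

At each $\rho\notin\mathcal P_0$, define $(Y,\Gamma)(\rho)$ as a cluster point along a sequence in $\mathcal P_0$ tending to $\rho$. The spaces $\mathcal N_i$ vary continuously, so (6)–(8) are preserved.

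To see that $Y\not\equiv0$, choose $\rho_j$ with $\|Y_j(\rho_j)\|=1$, and let $Y_*\succeq0$ be a cluster point of these matrices. By (4) and (16), $Y_*\preceq Y(\rho_0)$ on $\mathcal N_k(\rho_0)$ for all $\rho_0\in\mathcal P_0$. If $Y$ vanished on $\mathcal P_0$, Assumption 1(c) would give $Y_*=0$, which is impossible. This proves (a).

In case (b), the argument applies to every $\kappa$ with the same $Y$ on $\mathcal P_0$. Letting $\kappa\to\infty$ gives (7) with $\Gamma=0$ there, and we extend $Y$ as before. ◇

The two theorems give an equivalence once the certificates are prevented from degenerating. We call $\mathbf C(T,\nu(T))$ *uniformly feasible* if there are $\alpha,\beta>0$ such that, for all small $T$, the conditions with $A+\alpha I$ in place of $A$ have a solution with $I\preceq X(T,\cdot)\preceq\beta I$.

**Corollary 8.** *Suppose that Assumption 1 holds.*

*(a) Let $\underline\kappa$ and $\overline\kappa$ be the suprema of the $\kappa>0$ for which $\mathbf L_k(\kappa)$ has a strict solution and a solution, respectively. Then*
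$$\underline\kappa\le\liminf_{T\to0}\frac{\nu_q(T)}{T^{k-1/2}}\le\limsup_{T\to0}\frac{\nu_q(T)}{T^{k-1/2}}\le\overline\kappa .$$

*(b) For $k\ge2$ and $\kappa>0$, the conditions $\mathbf C(T,\kappa T^{k-1/2})$ are uniformly feasible if and only if $\mathbf L_k(\kappa)$ has a strict solution. The same holds for $k=1$ if the functions $X(T,\cdot)$ are also required to be uniformly Lipschitz.*

*Proof.* Statement (a) follows directly from Theorems 6 and 7. For (b), a strict solution remains strict for $A+\alpha I$ when $\alpha$ is small, so Theorem 6 applies to that plant. Conversely, the proof of Theorem 7 gives a solution for $A+\alpha I$ with $Y\succeq I/\beta$, and it preserves a uniform Lipschitz bound. This solution is strict for $A$. ◇

### 3.4 Connection with quadratic stabilizability

The system (1) is *quadratically stabilizable* if some constant $Z\succ0$ satisfies $\mathrm{Sym}[AZ]\prec0$ on $\mathcal N_0$ for all $\rho$.

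**Theorem 9 (Square-root law).** *Let $m=1$, let $\mathcal P$ be a box, and suppose that Assumption 1 holds with $k=1$. Suppose also that $B$ is real analytic and that its values span at least three dimensions.*

*(a) Either $\nu_q(T)=O(\sqrt T)$, or there is a constant nonzero $Z\succeq0$ with $\mathrm{Sym}[AZ]\preceq0$ on $\mathcal N_0$ for all $\rho$.*

*(b) Let $\nu(T)/\sqrt T\to\infty$, as happens for any fixed positive rate. Then $\mathbf C(T,\nu(T))$ is uniformly feasible if and only if (1) is quadratically stabilizable.*

*Proof.* If $\nu_q(T)$ is not $O(\sqrt T)$, Theorem 7(b) gives a solution $(Y,0)$. The function $Q(p)=\sup_\rho p^\top Y(\rho)p$ is the square of a seminorm, so it is continuous. By (7), it coincides with the form $Y(\rho)$ on each hyperplane $\mathcal N_0(\rho)$. We show that these restrictions come from a single quadratic form.

Choose three independent values $b_1,b_2,b_3$ of $B$, and coordinates in which $b_i^\top p=p_i$. The restrictions of $Q$ to the hyperplanes $p_i=0$ are quadratic and agree on their intersections. They therefore assign consistent coefficients to the monomials, so a symmetric matrix $Z$ agrees with $Q$ on all three hyperplanes.

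By analyticity, for a dense set of $\rho$, the vector $B(\rho)$ lies in none of the planes spanned by two of the $b_i$. For such $\rho$, the linear forms $p_1,p_2,p_3$ are pairwise independent on $\mathcal N_0(\rho)$. Each of them divides the restriction of the quadratic form $Y(\rho)-Z$, which must then vanish. By continuity, $Q(p)=p^\top Zp$ on every $\mathcal N_0(\rho)$.

Now let $\rho$ be interior and let $p\in\mathcal N_0(\rho)$ be regular. By the implicit function theorem, the hyperplanes $\mathcal N_0(\rho')$ cover a neighborhood of $p$. The form $Z-Y(\rho)$ is thus nonnegative near $p$ and zero at $p$, so it is positive semidefinite. Since it vanishes on $\mathcal N_0(\rho)$, we get $Zv=Y(\rho)v$ for all $v\in\mathcal N_0(\rho)$. Condition (6) now gives the inequality in (a) for interior $\rho$, and for all $\rho$ by continuity. Also $Z\succeq Y$ on $\mathcal P_0$, so $Z\succeq0$ and $Z\ne0$.

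Under uniform feasibility, the same argument applied to $A+\alpha I$ gives $Z\succ0$, and hence quadratic stabilizability. The converse in (b) follows by taking $X\equiv Z$. ◇

For these plants, any fixed amount of drift removes the advantage of a vanishing dwell-time over quadratic stabilization, in the sense of uniform feasibility. The theorem needs $n\ge3$, whereas the example used for timer-dependent synthesis in [6] is planar.

## 4 Stabilization using general causal controllers

We now compare the certified rate with the achievable one. Section 4.1 constructs a nonlinear controller, Section 4.2 gives a matching obstruction, and Section 4.3 contains the examples.

### 4.1 A controller with a dead zone

The controller below performs the fast displacement only when this reduces the state by a fixed fraction. The deflection then only needs to be small, instead of being of order $\sqrt T$.

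**Theorem 10 (Nonlinear stabilization).** *Suppose that Assumption 1(a) holds, and that a constant $Z\succ0$ and a $C^1$ function $Y\succ0$ satisfy, for all $\rho$,*
$$\mathrm{Sym}[AY]\prec0\ \text{ on }\mathcal N_0,\qquad Y\preceq Z,\qquad Y=Z\ \text{ on }\mathcal N_k. \tag{17}$$
*Then there is $\gamma>0$ such that $\nu_c(T)\ge\gamma T^{k-1}$ for all small $T$. If $k=1$, this holds for every $T>0$.*

*Proof.* Choose coordinates in which $Z=I$, and let $\Pi(\rho)$ be the orthogonal projector on the range of $R_k(\rho)$. By (17), $Yx=x$ for $x\in\mathcal N_k$. Replacing $Y$ by $Y-\eta\Pi$, with $\eta>0$ small, preserves (17). The matrix $P=Y^{-1}$ then satisfies
$$P-I=\Pi(P-I)\Pi\succeq\eta\Pi .$$

By Finsler's lemma and compactness, $K=-\sigma B^\top P$ gives $\mathrm{Sym}[P(A+BK)]\prec0$ for large $\sigma$. In particular, $x^\top(A+BK)x<0$ for nonzero $x\in\mathcal N_k$. Hence there are $\alpha,\nu_0,\theta>0$ such that, under $u=K(\rho)x$ and $\nu\le\nu_0$:

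- $x^\top Px$ decays at rate at least $2\alpha$ between jumps;
- $|x|^2$ decays at rate at least $2\alpha$ whenever $|\Pi x|\le\theta|x|$.

Define
$$\Phi(x,\rho)=\max\Big\{|x|^2,\ \frac{x^\top P(\rho)x}{1+\eta\theta^2}\Big\}.$$
Whenever the first term attains the maximum, $|\Pi x|\le\theta|x|$. Therefore $\dot\Phi\le-2\alpha\Phi$ almost everywhere between jumps under this feedback.

Consider a jump instant, with state $x_0$ and new parameter $\rho^+$. If $\Phi(x_0,\rho^+)=|x_0|^2$, the controller applies $u=K(\rho)x$ until the next jump.

Otherwise $x_0^\top(P-I)x_0>\eta\theta^2|x_0|^2$, so $|\Pi x_0|\ge\theta'|x_0|$ for a constant $\theta'>0$. Write $\Pi(\rho^+)x_0=\sum_{i=0}^kB_i(\rho^+)\xi_i$, where $|\xi_i|=O(|x_0|)$. During the next $T$ units of time, in which no further jump can occur, the controller applies
$$u(\tau)=\sum_{i=0}^kT^{-i-1}\varphi^{(i+1)}(\tau/T)\,\xi_i ,$$
with $\varphi$ any fixed function from Lemma 3. It then returns to $u=K(\rho)x$.

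By (5), the vector $z=x-\sum_iV_i(\tau,\rho)\xi_i$ satisfies $\dot z=Az+\sum_ir_i\xi_i$, with $r_i=O(1+\nu T^{-k})$. For $\nu\le\gamma T^{k-1}$, the state at $\tau=T$ is therefore
$$(I-\Pi(\rho^+))x_0+O(T+\gamma)|x_0| .$$
At the point $((I-\Pi(\rho^+))x_0,\rho^+)$, we have $\Phi\le(1-\theta'^2)|x_0|^2$. The parameter has moved by $O(\nu T)$. So, for small $\gamma$ and $T$, we have $\nu\le\nu_0$ and $\Phi\le e^{-2\alpha T}|x_0|^2$ at $\tau=T$.

In both cases, $|x(t)|\le e^{-\alpha(t-t_l)}|x(t_l)|$ for $t\in[t_l+T,t_{l+1}]$, while $|x(t)|=O(T^{-k})|x(t_l)|$ on $[t_l,t_l+T]$. This proves exponential stability. The last claim follows because $\nu_c$ is nondecreasing in $T$. ◇

### 4.2 An obstruction for all causal controllers

**Theorem 11 (Causal obstruction).** *Suppose that Assumption 1(a),(b) holds and that $\nu_c(T)$ is not $O(T^{k-1})$. Then there is a nonzero seminorm $h$ on $\mathbb R^n$ such that*
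$$h(p)\le h\big(p-sA(\rho)^\top p\big)\qquad\text{for all }s\ge0,\ \rho\in\mathcal P,\ p\in\mathcal N_{k-1}(\rho). \tag{18}$$

*Proof.* Choose $T_j\to0$ and $\nu_j$ with $\nu_j/T_j^{k-1}\to\infty$ such that a stabilizing controller exists on $\mathscr P(T_j,\nu_j)$. Let $\mathcal C_j$ be the set of initial states from which some causal controller keeps $|x|\le1$ on this whole family. By linearity, $\mathcal C_j$ is convex and symmetric. It is also bounded and contains a neighborhood of zero.

Let $h_j$ be its support function, scaled to have maximum $1$ on the unit sphere. These functions are 1-Lipschitz, so a subsequence converges to a nonzero seminorm $h$.

Let $\rho$ be interior and let $p\in\mathcal N_{k-1}(\rho)$ be regular. Lemma 4(b) gives a blind arc from $(\rho,p)$. It can be followed, after a jump at $T_j$, by any admissible trajectory. A controller that is successful from $x(0)\in\mathcal C_j$ must therefore reach $x(T_j)\in\mathcal C_j$. Since $p^\top x(0)=p(T_j)^\top x(T_j)$, we obtain
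$$h_j(p)\le h_j(p(T_j))=h_j\big(p-T_jA(\rho)^\top p\big)+o(T_j).$$
Difference quotients of a convex function are nondecreasing. For fixed $s>0$, it follows that
$$\frac{h_j(p-sA(\rho)^\top p)-h_j(p)}s\ge-o(1).$$
Passing to the limit and using density proves (18). ◇

**Corollary 12 (Exact orders).** *Suppose that Assumption 1 holds, that (17) has a solution as in Theorem 10, and that no nonzero seminorm satisfies (18). Then*
$$\nu_q(T)\asymp T^{k-1/2},\qquad \nu_c(T)\asymp T^{k-1}.$$
*These hypotheses are preserved by $C^1$-small perturbations of $(A,B)$.*

*Proof.* The estimate for $\nu_c$ follows from Theorems 10 and 11.

By (17), $Z-Y=R_k\Lambda R_k^\top$ for a $C^1$ function $\Lambda\succeq0$. Taking for $\Gamma$ the last diagonal block of $\Lambda$ gives (7). Condition (6) holds with some $\varepsilon>0$, and then so does (8) for small $\kappa>0$. Theorem 6 gives the lower bound on $\nu_q$.

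If the upper bound failed, Theorem 7(b) would give a solution $(\hat Y,0)$. The function $h(p)=\sup_\rho(p^\top\hat Y(\rho)p)^{1/2}$ would be a nonzero seminorm. For $p\in\mathcal N_{k-1}(\rho)$ and $p_s=p-sA(\rho)^\top p$, conditions (7) and (6) would give
$$h(p)^2=p^\top\hat Y(\rho)p\le p_s^\top\hat Y(\rho)p_s\le h(p_s)^2,$$
which contradicts the hypothesis.

Under a small perturbation, Assumption 1 persists. So does (17), with $Y=Z-R_k\Lambda R_k^\top$ formed from the perturbed $R_k$ and the same $\Lambda$. Finally, if plants converging to $(A,B)$ admitted seminorms satisfying (18), a normalized subsequence would converge to such a seminorm for $(A,B)$. ◇

### 4.3 Examples

The first example shows that Corollary 12 is nonvacuous for every $k$, and it determines the leading constant.

**Example 13.** Let $n=k+2$ and $\mathcal P=SO(n)$. Between jumps, $\dot\rho=\nu\rho\Omega$, where $\Omega$ is skew-symmetric with entries in $[-1,1]$. Set $A(\rho)=\rho A_0\rho^\top$ and $B(\rho)=\rho e_1$, where
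$$A_0e_i=e_{i+1}\ \ (i\le n-2),\qquad A_0e_{n-1}=\tfrac78e_{n-1}+e_n,\qquad A_0e_n=-e_n .$$
Every frozen pair is controllable. We have $B_i=\rho e_{i+1}$ for $i\le k$, so $\mathcal N_k$ is spanned by $\rho e_n$. Moreover, $(\rho e_n)^\top\partial_\mu B=\Omega_{n1}$. Hence Assumption 1 holds.

*No seminorm satisfies (18).* Since $e_{n-1}^\top A_0e_{n-1}>0$, we have $\lambda:=|e_{n-1}-sA_0^\top e_{n-1}|<1$ for some small $s>0$. If $h$ had maximum $1$ on the unit sphere, (18) would give $h(\rho e_{n-1})\le\lambda$ for all $\rho$. This is impossible, because these vectors cover the sphere.

*Condition (17) holds.* Let $A_1$ be the leading $(n-1)\times(n-1)$ block of $A_0$. Take $Z=I$ and $Y(\rho)=\rho\operatorname{diag}(\Xi,1)\rho^\top$, with $0\preceq\Xi\preceq I$. Condition (6) becomes
$$\begin{bmatrix}\mathrm{Sym}[A_1\Xi]&\Xi e_{n-1}\\ e_{n-1}^\top\Xi&-2\end{bmatrix}\preceq0\quad\text{on }e_1^\perp. \tag{19}$$
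The pair $(A_1,e_1)$ is controllable, so some $\Xi_0\succ0$ satisfies $\mathrm{Sym}[A_1\Xi_0]\prec0$ on $e_1^\perp$. By a Schur complement, a small multiple of $\Xi_0$ satisfies (19) strictly. Corollary 12 therefore applies.

*The constant.* Let $y_k$ be the maximum of $y=e_{n-1}^\top\Xi e_{n-1}$ subject to (19) and $0\preceq\Xi\preceq I$. If $y=1$, then $\Xi e_{n-1}=e_{n-1}$, and the corresponding diagonal entry in (19) equals $7/4$. Thus $y_k<1$. We claim that
$$\lim_{T\to0}\frac{\nu_q(T)}{T^{k-1/2}}=\kappa_k:=\frac1{c_k}\sqrt{\frac2{1-y_k}}. \tag{20}$$

For the lower bound, the choice $\Gamma=1-y$ satisfies (7), and (8) reads $c_k^2\kappa^2(1-y)\le2-\varepsilon$. Convex combinations of a maximizer with a strictly feasible $\Xi$ give strict solutions for every $\kappa<\kappa_k$. Theorem 6 applies.

For the upper bound, if $X(\tau,\rho)$ solves (2)–(4), then so does $U^\top X(\tau,U\rho)U$ for every $U\in SO(n)$. After averaging over $U$, we may assume that $X(\tau,\rho)=\rho X(\tau,I)\rho^\top$. For any positive $\kappa$ below the limit superior of the ratio in (20), the proof of Theorem 7 then gives a solution with $Y(\rho)=\rho\bar Y\rho^\top$ and $\|\bar Y\|=1$.

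Maximizing the left-hand side of (7) over $\rho$, with $\rho^+=I$, gives
$$I\preceq\bar Y+\Gamma(I)e_{n-1}e_{n-1}^\top\quad\text{on }\operatorname{span}(e_{n-1},e_n).$$
It follows that $\bar Y=\operatorname{diag}(\Xi,1)$ and $\Gamma(I)\ge1-y$. Condition (6) gives $y\le y_k$, and (8) gives $c_k^2\kappa^2(1-y)\le2$. Hence $\kappa\le\kappa_k$, which proves (20).

*The case $k=1$.* Here
$$A_0=\begin{bmatrix}0&0&0\\1&7/8&0\\0&1&-1\end{bmatrix}.$$
Writing $r=\Xi_{12}$, condition (19) reads $-r\ge\frac78y+\frac14y^2$. The constraint $0\preceq\Xi\preceq I$ implies $\Xi^2\preceq\Xi$, hence $r^2\le y(1-y)$, with equality for a rank-one orthogonal projector. So $y_1$ is the largest $y$ with $y(\frac78+\frac y4)^2\le1-y$, that is, $y_1=\frac12$. We conclude that
$$\nu_q(T)\sim2\sqrt T,\qquad\text{while}\qquad\inf_{T>0}\nu_c(T)>0 .$$
At any sufficiently small fixed rate $\nu>0$, this plant can be stabilized under every positive dwell-time. The conditions (2)–(4) are nevertheless infeasible for all small dwell-times, whatever the degree or the form of the certificate.

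**Example 14.** The same orders occur for polynomial plants with one parameter in $[0,1]$. Choose a smooth curve $U:[0,1]\to SO(n)$ such that the vectors $U(\rho)e_n$ span $\mathbb R^n$ and every unit vector is at distance less than $1-\lambda$ from some $U(\rho)e_{n-1}$. Restrict the plant of Example 13 to the curve
$$\tilde U(\rho)=U(\rho)\exp\big(\omega\rho(e_ne_1^\top-e_1e_n^\top)\big),$$
where $\omega$ is large.

Assumption 1(a) and (17) are inherited. Assumption 1(b) holds because $e_n^\top\tilde U^\top\tilde U'e_1-\omega$ is bounded independently of $\omega$. Assumption 1(c) holds because $\tilde U=U$ on a grid of step $2\pi/\omega$.

Finally, $\tilde Ue_{n-1}=Ue_{n-1}$. A seminorm satisfying (18), with maximum $1$ on the unit sphere, would be at most $\lambda$ on these vectors. Being 1-Lipschitz, it would be below $1$ on the whole sphere, a contradiction. Corollary 12 therefore applies to this plant and to all its sufficiently close polynomial approximations in $C^1$.

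## 5 Discussion and Future Works

Under Assumption 1, the small dwell-time behavior of the conditions of [6] on the scale $T^{k-1/2}$ is governed by the clock-free problem (6)–(8). On the class of Corollary 12, raising the degree of a sum of squares relaxation cannot recover the missing half power of $T$, because the loss is already present in the infinite-dimensional conditions. The controller with a dead zone recovers it, although its inputs grow without bound as $T\to0$.

Several questions remain open. We have not shown that $\underline\kappa=\overline\kappa$ for every plant, nor that the Lipschitz requirement can be removed when $k=1$. The necessity proof uses exact blind arcs and does not cover plants with more inputs than parameters. We also do not know whether a linear gain $K(\tau,\rho)$, analyzed with a nonquadratic Lyapunov function, can attain the order $T^{k-1}$. Jumps in the state and sampled-data controllers are natural further cases.
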